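# The Price of Discarding the Source Data in Online Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online transfer learning (OTL) keeps a classifier trained on a source domain and drops the data behind it. We determine the worst-case cost of this choice for linear classification, when some classifier consistent with the source separates the target with a margin. Let $k$ bound both the logarithm of the inverse margin and the optimal number of target mistakes given all the source data.

Every source has a summary of at most $k$ classifiers from which an efficient kernel learner makes $O(k^2)$ mistakes, in any dimension. The square is necessary for every fixed number of stored vectors. More precisely, for kernel learners with $s\le k$ stored vectors, the optimal worst-case bound is $s^2 2^{\Theta(k/s)}$ up to constant factors. The quadratic lower bound also holds for arbitrary learners with a deterministic summary of at most a small multiple of $d^2/k^2$ bits in dimension $d$.

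If the source is retained, $O(k)$ convex programs suffice for $O(k^3)$ mistakes. The cube is optimal for learners that access the source only through polynomially many convex programs. If these programs must all be solved before the target starts, the optimal bound is $2^{\Theta(k)}$. The lower bounds require high dimension and use no unproved hardness assumption.

**Keywords:** Transfer learning; Online learning; Mistake bounds; Version space

## 1. Introduction

Transfer learning uses data from a source domain to learn faster on a target domain. In the online framework of Zhao, Hoi, Wang and Li [1], target examples arrive one at a time and the source is represented by a single linear classifier. Their first theorem shows that an ensemble competes with the better of this classifier and a learner started from scratch. In the remark that follows it, they ask for a bound that says how much the source really helps, and they identify an obstacle: only a classifier has been stored.

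A natural measure of what the source is worth is the optimal number of target mistakes for a learner that still has all the source data. This paper asks how much of that value a restricted learner can recover. Two examples illustrate the restrictions.

In the first, a laboratory must delete its patient records, but may hand a few diagnostic models to a clinic. The clinic will see a different population, about which nothing is known yet. The laboratory must decide which models to hand over, and how many.

In the second, a company retains a very large labeled archive. It can occasionally run a convex solver, such as a support vector machine, on the archive together with new examples. It cannot compute a minimax strategy over all future data streams.

We treat both situations for linear classifiers with a margin. Suppose that the optimal mistake bound given the source is at most $k$, and that the margin is at least $2^{-k}$. Table 1 gives the best guarantees in terms of $k$.

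**Table 1.** Worst-case target mistakes. The models are defined in Section 3.1, and the lower bounds hold in sufficiently high dimension.

| | Unrestricted access to the source | Polynomially many convex programs |
|---|---|---|
| Source retained | at most $k$, by definition | $\Theta(k^3)$ |
| Source replaced by a summary | $\Theta(k^2)$ | $2^{\Theta(k)}$ |

The upper bounds apply to each source separately, with that source's own $k$. They do not depend on the dimension or on the number of source examples. The quadratic bound needs only $k$ stored classifiers, and it extends to noisy labels and to targets that differ from the source. In contrast, for a kernel learner one stored classifier can be worthless even when the source data reduce the number of mistakes exponentially.

Both polynomial upper bounds come from one observation. If classifiers consistent with the source span a large volume, an adversary can force many mistakes even on a learner that knows the source. Hence the version space of a useful source fits inside a ball of radius $O(k)$ stretched in at most $k$ directions. These directions can be stored in advance, or discovered during learning at a cost of $O(k^2)$ mistakes each. The lower bounds show that neither procedure can be improved beyond a constant factor in its model.

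Section 2 discusses related work. Section 3 formulates the problem and constructs the summary. Section 4 applies the construction to efficient transfer from retained data. Section 5 proves the lower bounds, and Section 6 concludes. Auxiliary proofs are in Appendix A.

## 2. Related work

Our results touch on transfer learning, online learning with oracles, and convex geometry.

Mistake bounds for OTL usually compare the learner with given source classifiers and with learners trained on the target [1–3]. Hypothesis transfer gives statistical bounds in terms of the quality of given source hypotheses [4]. Other work studies minimax rates when the source sample is available [5], or asks empirically whether the sample is needed [6]. For continual learning, Knoblauch et al. [7] and Chen et al. [8] prove that retaining performance on all earlier tasks requires large memory. We require only good performance on the next task, and compare it with the optimal use of the particular source. We know of no earlier summary whose size and mistake bound are both polynomial in $k$ independently of the dimension.

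The optimal mistake bound of a class is its Littlestone dimension [9]. The classical efficient bounds for halfspaces depend polynomially on the inverse margin, which may be exponential in $k$, or on the dimension [10], which $k$ does not control. For general classes accessed through a consistency oracle, Assos et al. [11] obtained a mistake bound exponential in the Littlestone dimension. Kozachinskiy and Steifer [12] simplified this result and proved an exponential lower bound. See [13] for recent work on the agnostic case. For convex sets of margin classifiers, we obtain a polynomial bound and determine its exponent.

Several of our tools have earlier forms. Algorithm 1 is a variant of the second-order Perceptron [14] and of ellipsoid learners [10,15]. Stretching an ellipsoid toward an uncovered point is the idea behind Khachiyan's rounding method [16]. Lemma 1 is a mistake-bound analogue of the determinant arguments used to compare widths of convex sets [17]. Lemma 3, with an extra logarithmic factor in the dimension, follows from Maurey's sparsification [18], and its geometry is that of the nonstandard optimization settings of [19]. We prove the dimension-free form that we need and claim no priority for its rate. Hiding random directions from an oracle follows Lovász and Simonovits [20] and Nemirovski [21].

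## 3. Online transfer from a summary of the source

### 3.1. Problem formulation

In round $t$, the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts a sign, and observes $y_t\in\{-1,+1\}$. A sequence is *$V$-realizable* if some $w\in V$ satisfies $y_t\langle w,x_t\rangle\ge1$ for all $t$. Let $\operatorname{opt}(V)$ be the smallest worst-case number of mistakes on such sequences of a deterministic learner that knows $V$.

A source dataset $S$ and a norm bound $U$ define the *version space*

$$V_S=\{w:\ \|w\|\le U,\ \ y\langle w,x\rangle\ge0\ \text{ for all }(x,y)\in S\}.$$

Thus $U$ is the inverse target margin. Without the source, the Perceptron makes at most $U^2$ mistakes. With all of it, the optimal bound is $\operatorname{opt}(V_S)$.

For an integer $k\ge1$, a *$k$-source* is a nonempty compact convex set $V$ such that

$$\operatorname{opt}(V)\le k,\qquad \max_{w\in V}\|w\|\le 2^k .$$

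Our upper bounds hold for every $k$-source. They therefore also cover sets defined by a source margin or by a bound on the source hinge loss. Our lower bounds use version spaces of finite datasets.

We consider three restrictions on the learner.

- **An $s$-vector summary.** Before the target starts, $s$ vectors are chosen as a function of the source. The learner then observes only the labels and the inner products of target instances with each other and with these vectors. We call it a *kernel learner*. The homogeneous algorithms of [1] are kernel learners with $s=1$.
- **A $b$-bit summary.** The source is replaced by a string of $b$ bits, chosen as a function of the source. The learner is otherwise unrestricted.
- **Access by convex programs.** The learner obtains information about $V$ only from the target stream and from queries. A query is a lower semicontinuous convex function $f$, possibly taking the value $+\infty$, that is strictly convex on its domain. The answer is its minimizer over $V$, or a report of infeasibility. This includes support vector machines and projections, and hence membership and separation queries.

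Summaries are deterministic, and guarantees must hold for every realizable target sequence. In the lower bounds, the target learner may be randomized.

We write $B$ for the Euclidean unit ball and $\|w\|_{A^{-1}}^2=w^\top A^{-1}w$. The hinge loss is $L(w)=\sum_t[1-y_t\langle w,x_t\rangle]_+$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2. Learning with a stored ellipsoid

We first give a learner that exploits a matrix $A\succeq I$. Large eigenvalues of $A$ mark directions in which the target classifier may be long. The learner takes a Perceptron step when its uncertainty about the current instance is small. Otherwise it also reduces that uncertainty.

**Algorithm 1.** Ellipsoidal Perceptron $\mathrm{EP}(A,n)$.

1. Set $\mu=0$, $\Sigma=A$ and $\beta=1/\sqrt n$.
2. On instance $x$, predict $\operatorname{sign}\langle\mu,x\rangle$.
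3. After a mistake, put $z=yx$ and $\sigma=(z^\top\Sigma z)^{1/2}$.
   - If $\sigma\le2$, set $\mu\leftarrow\mu+\Sigma z/4$.
   - If $\sigma>2$, set $\mu\leftarrow\mu+\Sigma z/\sigma$ and then $\Sigma^{-1}\leftarrow\Sigma^{-1}+\beta zz^\top/\sigma^2$.
4. Stop after the $n$-th mistake.

An update takes $O(d^2)$ arithmetic operations. If $A-I$ is a sum of outer products of stored vectors, then $\mu$ and the range of $\Sigma-I$ stay in the span of those vectors and the past instances. In that case EP is a kernel learner.

**Proposition 1.** *Let $A\succeq I$. If some $w\in\mathbb R^d$ satisfies*

$$n>8\|w\|_{A^{-1}}^2+24L(w)+1296(\ln\det A)^2,\tag{1}$$

*then $\mathrm{EP}(A,n)$ makes fewer than $n$ mistakes. It suffices to count in $L(w)$ the rounds on which the algorithm errs.*

The proof is in Appendix A.1.

### 3.3. Choosing the classifiers to store

By Proposition 1, we need an ellipsoid that contains $V$ and has small radius and small log-determinant. For $1\le s\le k$, set

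$$a=32(s+1),\qquad \rho^2=2a^2\,16^{k/(s+1)}.\tag{2}$$

**Algorithm 2.** OTL from a summary.

1. Set $A=I$.
2. While some $v\in V$ has $\|v\|_{A^{-1}}>\rho$, store $v$ and set $A\leftarrow A+vv^\top/a^2$.
3. Discard the source. On the target, run $\mathrm{EP}(A,n)$ for $n=1,2,4,\dots$ in turn.

The analysis uses two lemmas, proved in Appendices A.2 and A.3. Let $\operatorname{vol}(v_1,\dots,v_j)$ be the square root of the Gram determinant of $v_1,\dots,v_j$.

**Lemma 1.** *If $V\subseteq UB$ is convex and $v_1,\dots,v_j\in V$, then*

$$\operatorname{vol}(v_1,\dots,v_j)\le U\,2^{\operatorname{opt}(V)}(32j)^{j-1}.$$

**Lemma 2.** *Let $V$ be a $k$-source and $v_1,\dots,v_j\in V$. Put $A_i=I+a^{-2}\sum_{l\le i}v_lv_l^\top$. If $\|v_i\|_{A_{i-1}^{-1}}>\rho$ for every $i\le j$, then*

$$j\le s,\qquad \ln\det A_j\le(4k+s+1)\ln2.$$

**Theorem 1.** *Let $V$ be a $k$-source and $1\le s\le k$. Algorithm 2 stores at most $s$ classifiers, all from $V$. On every target sequence and for every $w\in\mathbb R^d$, its number of mistakes satisfies*

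$$M\le C\Big(s^2\,16^{k/(s+1)}+\operatorname{dist}(w,V\cup\{0\})^2+L(w)\Big).\tag{3}$$

*In particular, with $s=k$ it makes $O(k^2)$ mistakes on every $V$-realizable sequence.*

**Proof.** By Lemma 2, step 2 ends after at most $s$ additions. At that point $\|v\|_{A^{-1}}\le\rho$ for all $v\in V\cup\{0\}$. Since $A\succeq I$,

$$\|w\|_{A^{-1}}\le\rho+\operatorname{dist}(w,V\cup\{0\}).$$

The inequality $4^x\ge\max\{1,x\}$ for $x\ge0$ gives $\rho\ge32\max\{k,s+1\}$. Hence Lemma 2 also gives $\ln\det A\le\rho$.

Let $N$ be the right side of (1), with $L(w)$ taken over the whole sequence. A run with budget $n$ can stop only if $n\le N$. The budgets double, so $M\le4N+1$. Substituting the two estimates proves (3). □

**Remark.** The distance term in (3) allows the target concept to lie outside $V$. It is at most $\|w\|^2$. With $s=k$, a misleading source therefore costs at most a constant factor and an additive $O(k^2)$ over the Perceptron bound.

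**Remark.** Finite precision suffices. Let $W$ have columns $v_i/a$, and let $W'$ be obtained by moving each $v_i$ by at most $1$. Then $\|W-W'\|\le1$, so

$$I+WW^\top\preceq3(I+W'W'^\top),\qquad I+W'^\top W'\preceq3(I+W^\top W).$$

Thus $\rho^2$ grows by a factor of at most $3$, and the log-determinant grows by at most $s\ln3$. The $O(k^2)$ bound holds with a summary of $O(kd(k+\log d))$ bits.

## 4. Application to efficient transfer from retained data

### 4.1. The algorithm

The target phase of Algorithm 2 is efficient, but its step 2 searches for a far point of a convex set. Section 5.4 shows that polynomially many convex programs cannot replace this search in general. If the source is retained, the search can be avoided: a failed run of EP supplies constraints that only far points satisfy.

Take $s=k$ in (2), and let $n=\lfloor8\rho^2+1296(5k)^2\rfloor+1$. Then $n=O(k^2)$.

**Algorithm 3.** OTL with occasional access to the source.

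1. Set $A=I$.
2. Run $\mathrm{EP}(A,n)$ on the target until it stops.
3. Find the vector $v\in V$ of least norm with $y\langle v,x\rangle\ge1$ on the $n$ mistakes of this run.
4. Set $A\leftarrow A+vv^\top/a^2$ and return to step 2.

For $V=V_S$, step 3 is a convex quadratic program in the source examples and the $n$ target examples. On a realizable sequence the norm constraint holds automatically, so $U$ need not be known.

### 4.2. Theoretical analysis

**Theorem 2.** *Let $V$ be a $k$-source. On every $V$-realizable sequence, Algorithm 3 solves at most $k$ convex programs and makes $O(k^3)$ mistakes. Without knowledge of $k$, the same mistake bound is attainable with $O(k)$ programs.*

**Proof.** Every program is feasible, because the target classifier satisfies its constraints. We show by induction that the returned vectors satisfy the hypothesis of Lemma 2.

Suppose this holds before the current run. Then $\ln\det A\le(5k+1)\ln2\le5k$. If the run stops, the returned vector $v$ has zero hinge loss on its $n$ mistakes. Proposition 1 gives

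$$n\le8\|v\|_{A^{-1}}^2+1296(5k)^2.$$

By the choice of $n$, we have $\|v\|_{A^{-1}}>\rho$, which completes the induction.

Lemma 2 now shows that at most $k$ runs stop. There are therefore fewer than $(k+1)n=O(k^3)$ mistakes.

If $k$ is unknown, try $\hat k=1,2,4,\dots$, and abandon a guess when its $(\hat k+1)$-st run stops. A guess costs $O(\hat k^3)$ mistakes and at most $\hat k$ programs. The first guess with $\hat k\ge k$ is never abandoned. □

## 5. Lower bounds

### 5.1. Construction of hard sources

In this section the ambient space is $\mathbb R\times\mathbb R^d$. For a full-dimensional polytope $K\subseteq RB$ that contains $0$, define

$$\operatorname{Cone}(K)=\{(\tau,w):\tau\ge0,\ w\in(\tau/R)K\},\qquad V(K)=\operatorname{Cone}(K)\cap2RB.$$

This is a version space with $U=2R$. The source consists of the example $(1,0)$ and, for each facet inequality $\langle g,w\rangle\le h$ of $K$, a normalized example $(h/R,-g)$. All are labeled $+1$. Moreover,

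$$\{R\}\times K\ \subseteq\ V(K)\ \subseteq\ [0,2R]\times2K.\tag{4}$$

We bound $\operatorname{opt}$ using Weighted Majority [22]. If one of $N$ experts makes at most $m$ mistakes, that algorithm makes at most $2.41(m+\log_2N)$. A Perceptron started within distance $r$ of a classifier with margin $1$ makes at most $r^2$ mistakes. Hence

$$V\text{ is covered by }N\text{ balls of radius }r\quad\Longrightarrow\quad\operatorname{opt}(V)\le2.41(r^2+\log_2N).\tag{5}$$

We also use the elementary count

$$\big|\{z\in\mathbb Z^n:\|z\|_1\le h\}\big|\le2^n\binom{n+\lfloor h\rfloor}{n}\le\big(2e(1+h/n)\big)^n.\tag{6}$$

To rule out summaries of every fixed size, we need a bound that does not grow with the dimension. It is proved in Appendix A.4.

**Lemma 3.** *In every dimension and for every $h\ge1$, $\operatorname{opt}(\{w:\|w\|_1\le h\})\le Ch$.*

### 5.2. Summaries that consist of vectors

**Theorem 3.** *Let $k\ge C$ and $s\ge1$, and put $s'=\min\{s,k\}$. For all sufficiently large $d$, there is a dataset of $d+2$ examples whose version space is a $k$-source with the following property. For every $s$-vector summary and every kernel learner, some realizable sequence causes at least*

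$$c\,s'^2\,2^{ck/s'}$$

*expected mistakes. In particular, for $s\ge k$ the bound is $\Omega(k^2)$.*

**Proof.** For $R\ge4$ and $d\ge2s+R^2$, take the simplex

$$K=\operatorname{conv}\{0,\,Re_1,\dots,Re_{2s},\,e_{2s+1},\dots,e_d\}.$$

By (4), every point of $V(K)$ has $\ell_1$ norm at most $4R$, and its last $d-2s$ coordinates have Euclidean norm at most $2$. Round its first $2s+1$ coordinates toward zero and set the others to zero. This moves the point by at most $\sqrt{2s+1}+2$. From (5), (6) and Lemma 3,

$$\operatorname{opt}(V(K))\le C\min\{s\log_2(2+R/s),\ R\}.\tag{7}$$

Let $E$ be the span of the stored vectors. The squared norms of the projections of $(0,e_1),\dots,(0,e_{2s})$ onto $E$ sum to at most $s$. So some $(0,e_i)$ with $i\le2s$ is at distance at least $1/\sqrt2$ from $E$. One of the points $(R,0)$ and $(R,Re_i)$ of $V(K)$ is then at distance at least $R/\sqrt8$ from $E$. Call it $w$, and let $w_\perp$ be its component orthogonal to $E$.

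Put $m=\lfloor R^2/8\rfloor$ and draw independent uniform signs $y_1,\dots,y_m$. Choose orthonormal $x_1,\dots,x_m\in E^\perp$ such that

$$w_\perp=\frac{\|w_\perp\|}{\sqrt m}\sum_{t=1}^my_tx_t.$$

This can be done by rotating any orthonormal frame within $E^\perp$. Then $y_t\langle w,x_t\rangle\ge1$ for every $t$.

The inner products that the learner observes do not depend on the signs. It therefore makes $m/2\ge R^2/32$ mistakes in expectation, and at least this many for some fixed choice of signs.

It remains to choose $R$. Let $c_1$ be a small constant. If $s\le c_1k$, take $R=4s\,2^{c_1k/s}$. Otherwise take $R=c_1k$. In both cases (7) gives $\operatorname{opt}(V(K))\le k$, and $8\le2R\le2^k$ for large $k$. The first case gives the stated bound directly. The second gives it because $s'^2\,2^{c_1k/s'}\le2k^2$ in that case. □

Taking $s=1$ and $R=U/2$ in the proof gives the following statement about the setting of [1].

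**Corollary 4.** *For every $U\ge8$, in sufficiently high dimension, there is a source with norm bound $U$ whose data allow $O(\log U)$ target mistakes, while every kernel learner that stores one classifier can be forced to make $\Omega(U^2)$ expected mistakes.*

On this source, no choice of stored classifier improves on the Perceptron's bound by more than a constant factor.

**Remark.** Theorem 1 needs convexity. For the finite set $V=\{Ue_1,\dots,Ue_d\}$, at most $U^2$ classifiers survive the first example, so halving gives $\operatorname{opt}(V)\le1+2\log_2U$. The argument above still forces $\Omega(U^2)$ mistakes against any fixed number of stored vectors when $d$ is large.

### 5.3. Arbitrary summaries

The quadratic loss also applies to learners that are not restricted to inner products. We use two standard facts about the uniform measure $\nu$ on the unit sphere of $\mathbb R^d$ [23, Chapters 4 and 5].

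- A $d\times d$ matrix with independent columns drawn from $\nu$ has operator norm at most an absolute constant $C_0\ge1$ with probability at least $1/2$.
- Measurable subsets $F,F'$ of the sphere at distance at least $\delta$ satisfy $\nu(F)\nu(F')\le4e^{-cd\delta^2}$.

**Theorem 5.** *Let $k\ge C$, $d\ge Ck^4$ and $b\le cd^2/k^2$. For every rule that produces $b$-bit summaries and every learner, there is a dataset of $d+2$ examples whose version space is a $k$-source, and a realizable sequence that causes at least $ck^2$ expected mistakes.*

**Proof.** Let $\mathcal G$ be the set of invertible $d\times d$ matrices $G$ with unit columns $g_1,\dots,g_d$ and $\|G\|\le C_0$. It has product measure at least $1/2$. For an even integer $R$, put

$$K_G=\operatorname{conv}\{0,Rg_1,\dots,Rg_d\}.$$

A point of $V(K_G)$ has the form $(\tau,G\alpha)$ with $|\tau|+\|\alpha\|_1\le4R$. Replace each instance $(x_0,x)$ by $(x_0,G^\top x)/C_0$, which has norm at most $1$. The vector $C_0(\tau,\alpha)$ gives the same scores on the new instances. Lemma 3 yields $\operatorname{opt}(V(K_G))\le CR$. We can therefore fix $R=\Theta(k)$ so that every $V(K_G)$ is a $k$-source.

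For a summary string $\omega$, let $F_{\omega,i}$ be the closure of the set of $i$-th columns of the matrices in $\mathcal G$ that receive this summary. The $2^b$ products $\prod_iF_{\omega,i}$ cover $\mathcal G$, so one of them has measure at least $2^{-b-1}$. One of its factors $F=F_{\omega,i}$ satisfies $\nu(F)\ge2^{-(b+1)/d}$.

Let $F'$ consist of the unit vectors at distance at least $1/R$ from $F$, and put $m=R^2/4$. With suitable constants in the assumptions on $b$ and $d$,

$$\nu(F')\le4\cdot2^{(b+1)/d}e^{-cd/R^2}<2^{-m}.$$

For a uniformly random orthonormal frame $x_1,\dots,x_m$, each of the $2^m$ vectors $(2/R)\sum_ty_tx_t$ has law $\nu$. By the union bound, there is a frame for which none of them lies in $F'$.

Fix this frame. For every sign vector $y$, some $G\in\mathcal G$ with summary $\omega$ satisfies

$$\Big\|Rg_i-2\sum_ty_tx_t\Big\|<1.$$

The classifier $(R,Rg_i)\in V(K_G)$ then has margin at least $1$ on every example $((0,x_t),y_t)$. Thus all $2^m$ labelings of the same instances are realizable by sources with the same summary. A uniformly random labeling causes $m/2=\Omega(k^2)$ expected mistakes. □

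### 5.4. Access by convex programs

Finally, we show that Theorem 2 is optimal, and that access to the source during the target phase is essential to it. We use two further standard facts.

- If $u$ is uniform on the unit sphere of an $n$-dimensional subspace and $\|\theta\|\le1$, then $\Pr(|\langle\theta,u\rangle|\ge\varepsilon)\le2e^{-n\varepsilon^2/2}$ [24].
- For every probability measure on the line, the monotone functions with values in $[0,1]$ can be covered by $e^{C/\varepsilon}$ balls of radius $\varepsilon$ in $L_2$ [25, Theorem 2.7.5].

**Theorem 6.** *Let $k\ge C$, and consider a learner that accesses the source through at most $q\ge1$ convex programs.*

*(a) If $d\ge Ck^6\ln(kq)$, some $k$-source and realizable sequence cause at least $ck^3$ expected mistakes.*

*(b) If all queries precede the first target instance and $d\ge2^k\ln(8q)$, some $k$-source and realizable sequence cause at least $2^{ck}$ expected mistakes.*

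*The sources are version spaces of finite datasets, whose size may be exponential in $d$.*

**Proof.** Fix a polytope $P$ with $B\subseteq P\subseteq2B$, and write $h_K(\theta)=\max_{w\in K}\langle\theta,w\rangle$. Draw a uniform orthonormal frame $u_1,\dots,u_m$ in $\mathbb R^d$ and independent uniform signs $y_1,\dots,y_m$. Put $p_j=\sum_{i\le j}y_iu_i$.

The target examples are $((0,u_t),y_t)$ for $t=1,\dots,m$. In both parts we will have $p_m\in K$, so that $(R,p_m)\in V(K)$ realizes them.

*Part (a): the source.* Let $r_j=2-j/m$, and define

$$K_j=\operatorname{conv}\Big(2P\ \cup\ \bigcup_{i\le j}\big(p_{i-1}+\{-u_i,u_i\}+r_iP\big)\Big).$$

Take $K=K_m$ and $R=\sqrt m+5$. The set $K_j$ depends only on $u_1,\dots,u_j$ and $y_1,\dots,y_{j-1}$. In particular, it does not reveal $y_j$.

We have $K\subseteq\operatorname{conv}\{p_0,\dots,p_m\}+5B$. In the basis $(y_iu_i)$, this convex hull is the set of nonincreasing sequences in $[0,1]^m$. Apply the covering bound with the uniform measure on $m$ points and $\varepsilon=m^{-1/3}$. It covers the hull by $e^{Cm^{1/3}}$ Euclidean balls of radius $m^{1/6}$.

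By (4), $V(K)$ is covered by at most $(2R+1)e^{Cm^{1/3}}$ balls of radius $2m^{1/6}+11$. Hence (5) gives

$$\operatorname{opt}(V(K))\le Cm^{1/3}.$$

With $m=\lfloor ck^3\rfloor$, every realization of $V(K)$ is a $k$-source.

*Part (a): a simulated oracle.* Say that a query belongs to stage $j$ if exactly $j$ instances have been shown. Consider a simulation in which such queries are answered using $V(K_j)$. We may assume that the learner makes at most $q$ queries whatever the answers. In the simulation, its $t$-th prediction is independent of $y_t$, so it makes $m/2$ expected mistakes.

We show that the simulated answers are probably correct for $V(K)$. Condition on the simulated history up to a query $f$ of stage $j$. The set

$$D=\Big\{w\in2RB:\ f(w)<\min_{V(K_j)}f\Big\}$$

is convex and disjoint from $\operatorname{Cone}(K_j)$. Here the minimum is $+\infty$ if the query is infeasible. If $D$ is also disjoint from $\operatorname{Cone}(K)$, the two answers agree, because $V(K_j)\subseteq V(K)$ and minimizers are unique.

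We may assume $D\ne\emptyset$. Choose a nonzero linear functional $\phi(\tau,w)=\theta_0\tau+\langle\theta,w\rangle$ with

$$\sup_{\operatorname{Cone}(K_j)}\phi\le\inf_D\phi.$$

It suffices to show that $\phi$ is strictly below this supremum on $\operatorname{Cone}(K)\setminus\operatorname{Cone}(K_j)$. Every point of that set has $\tau>0$. If $\theta=0$, then $\theta_0<0$ and the claim follows.

Otherwise normalize $\|\theta\|=1$, and suppose that

$$|\langle\theta,u_i\rangle|<1/m\qquad\text{for all }i>j.\tag{8}$$

We have $h_P(\theta)\ge1$ and $p_j+r_jP\subseteq K_j$. So for every $i>j$,

$$\langle\theta,p_{i-1}\pm u_i\rangle+r_ih_P(\theta)<\langle\theta,p_j\rangle+\frac{i-j}{m}+r_ih_P(\theta)\le\langle\theta,p_j\rangle+r_jh_P(\theta)\le h_{K_j}(\theta).$$

A point $w\in K\setminus K_j$ is a convex combination with positive weight on some piece of index $i>j$. It therefore satisfies $\langle\theta,w\rangle<h_{K_j}(\theta)$. Comparing points of the two cones with the same $\tau$ proves the claim.

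Given the simulated history, each $u_i$ with $i>j$ is uniform on the unit sphere orthogonal to $u_1,\dots,u_j$. The probability that (8) fails for some query is thus at most

$$2qm\,e^{-(d-m)/(2m^2)}\le\tfrac14.$$

Outside this event the real and simulated runs coincide. The real run has at least $m/2-m/4=\Omega(k^3)$ expected mistakes. Averaging gives a fixed source and sequence.

*Part (b).* Take $K_0=P$, $K=\operatorname{conv}(P\cup\{p_m\})$ and $R=\sqrt m+2$. By (4), $V(K)$ lies within distance $4$ of a two-dimensional rectangle with sides at most $2R$. So (5) gives $\operatorname{opt}(V(K))\le C\log_2m$. We can choose $m=2^{\Theta(k)}\le2^{k-1}$ so that $V(K)$ is a $k$-source.

Simulate all answers using $V(K_0)$. The separation argument above shows that an answer is correct whenever $\langle\theta,p_m\rangle<1$. The vector $p_m$ is uniform on the sphere of radius $\sqrt m$ and is independent of the simulated queries. Some answer is therefore wrong with probability at most $2qe^{-d/(2m)}\le1/4$. As before, the real run has at least $m/4$ expected mistakes. □

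The Perceptron makes at most $4^k$ mistakes on any $k$-source without using it. This gives the remaining upper bound in Table 1.

## 6. Conclusion

We have compared restricted transfer learners with the optimal use of the source data, for linear classifiers with a margin. For kernel learners, storing one classifier can lose an exponential advantage. Storing $k$ well-chosen classifiers limits the loss to a square, and storing more does not improve this in high dimension. Retaining the source and accessing it by convex programs costs exactly a cube in the worst case.

Two questions remain. Theorem 6 concerns black-box access, so it does not exclude better polynomial-time algorithms for a source given as a short explicit list of examples. Also, our parameter $k$ includes the logarithm of the inverse margin, and we do not know whether the polynomial upper bounds hold in terms of $\operatorname{opt}(V)$ alone.

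## Appendix A

### A.1. Proof of Proposition 1

Write $\Lambda=\ln\det A$ and $Q=\|w-\mu\|_{\Sigma^{-1}}^2$. Initially $Q=Q_0=\|w\|_{A^{-1}}^2$. Let $n_1$ and $n_2$ count the updates so far with $\sigma\le2$ and with $\sigma>2$.

Each update of the second kind multiplies $\det\Sigma^{-1}$ by $1+\beta$. Also $\Sigma^{-1}=A^{-1}+N\preceq I+N$, where $N\succeq0$ and $\operatorname{tr}N\le n_2\beta/4$. Therefore

$$-\Lambda+n_2\ln(1+\beta)\le\ln\det(I+N)\le n_2\beta/4.$$

Since $\ln(1+\beta)\ge\beta/2$, it follows that

$$n_2\le4\Lambda\sqrt n.\tag{9}$$

Consider a mistake, and let $\ell=[1-\langle w,z\rangle]_+$. We have $\langle\mu,z\rangle\le0$, so $g=\langle w-\mu,z\rangle\ge1-\ell$. An update of the first kind changes $Q$ by

$$-\frac g2+\frac{\sigma^2}{16}\le-\frac14+\frac\ell2.$$

For an update of the second kind, put $\xi=g/\sigma$. The change in $Q$ is

$$-2\xi+1+\beta(\xi-1)^2=1+\beta+\beta\xi^2-2(1+\beta)\xi.$$

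Suppose that $Q\le n$ before the update. The Cauchy–Schwarz inequality gives $|\xi|\le\sqrt n$, so $\beta\xi^2\le|\xi|$. If $\xi\ge0$, the change is at most $2$. If $\xi<0$, then $|\xi|\le\ell/2$ and the change is at most $2+5|\xi|\le2+3\ell$.

Put $Z=Q_0+3L(w)+8\Lambda\sqrt n$. By $36\Lambda\sqrt n\le n/2+648\Lambda^2$ and (1),

$$4Z+4\Lambda\sqrt n<n.$$

In particular $Z<n$. Induction over the updates, using (9), now shows that $Q\le Z-n_1/4\le n$ throughout. Since $Q\ge0$, we obtain $n_1\le4Z$, and hence $n_1+n_2<n$. □

### A.2. Proof of Lemma 1

We may assume that the vectors are linearly independent and that $v_1$ has the largest norm. Gram–Schmidt orthogonalization gives orthonormal vectors $e_1,\dots,e_j$ and heights $r_i=\langle v_i,e_i\rangle>0$. The volume is $\prod_ir_i$, and $r_1\le U$.

For $\lambda_2,\dots,\lambda_j\in[0,1/(4j)]$, define

$$\lambda_1=\frac12-\sum_{i\ge2}\lambda_i\frac{\langle v_i,e_1\rangle}{r_1},\qquad w(\lambda)=\sum_{i=1}^j\lambda_iv_i.$$

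Then $\lambda_1\in[1/4,3/4]$ and $0<\sum_i\lambda_i\le1$. By convexity, $w(\lambda)/\sum_i\lambda_i\in V$. So any sequence on which $w(\lambda)$ has margin $1$ is $V$-realizable.

By construction $\langle w(\lambda),e_1\rangle=r_1/2$. For $i\ge2$,

$$\langle w(\lambda),e_i\rangle=\lambda_ir_i+\sum_{l>i}\lambda_l\langle v_l,e_i\rangle\in[-r_1/4,\ r_1/4].\tag{10}$$

Let $n_i\ge0$ be the largest integer with $4(2^{n_i}-1)\le r_i/(4j)$. Then $r_i<32j\,2^{n_i}$. Restrict $\lambda_i$ to the $2^{n_i}$ values $0,4/r_i,\dots,4(2^{n_i}-1)/r_i$.

The adversary fixes $\lambda_j,\lambda_{j-1},\dots,\lambda_2$ in this order. When it reaches $\lambda_i$, the sum over $l>i$ in (10) is already fixed. The candidate values of $\langle w(\lambda),e_i\rangle$ therefore form a progression with spacing $4$. Let $\zeta$ be the midpoint between the two middle remaining candidates. The adversary presents

$$x=\frac12\Big(e_i-\frac{2\zeta}{r_1}e_1\Big).$$

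By (10), $\|x\|\le1$. Moreover $\langle w(\lambda),x\rangle=(\langle w(\lambda),e_i\rangle-\zeta)/2$. This is at least $1$ for half of the remaining candidates and at most $-1$ for the other half, whatever values $\lambda_2,\dots,\lambda_{i-1}$ later take.

The adversary gives the label opposite to the prediction and keeps the corresponding half. After $n_i$ mistakes, $\lambda_i$ is fixed. Thus $\sum_{i\ge2}n_i\le\operatorname{opt}(V)$. Multiplying the bounds on the heights proves the lemma. □

### A.3. Proof of Lemma 2

Let $i\le\min\{j,s+1\}$. By Lemma 1, each subset $J\subseteq\{1,\dots,i\}$ satisfies $\operatorname{vol}(v_l:l\in J)\le4^ka^{|J|}$, where the empty set has volume $1$. Expanding the determinant in principal minors of the Gram matrix gives

$$\det A_i=\sum_{J\subseteq\{1,\dots,i\}}\frac{\operatorname{vol}(v_l:l\in J)^2}{a^{2|J|}}\le2^{s+1}16^k.\tag{11}$$

On the other hand,

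$$\frac{\det A_i}{\det A_{i-1}}=1+\frac{\|v_i\|_{A_{i-1}^{-1}}^2}{a^2}>2\cdot16^{k/(s+1)}.$$

If $j\ge s+1$, the product of the first $s+1$ ratios contradicts (11). Hence $j\le s$, and (11) bounds $\ln\det A_j$. □

### A.4. Proof of Lemma 3

We define a Perceptron that reads a list of integers as advice. It starts with $p=0$ and with all coordinates *open*, and it predicts $\operatorname{sign}\langle p,x\rangle$. After a mistake it sets $p\leftarrow p+yx$. It then goes through the open coordinates with $|p_i|>1$ in order. Each is declared *closed*, and $p_i$ is overwritten by the next entry of the list, or by $0$ if the list is exhausted. Closed coordinates continue to receive Perceptron updates but are never overwritten again.

Suppose that $w$ realizes the sequence and $\|w\|_1\le h$. Consider the run in which each closing sets $p_i$ to an integer nearest to $w_i$. Define

$$\Psi=\|p-w\|^2-\sum_{i\text{ open}}w_i^2.$$

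Initially $\Psi=0$. A Perceptron update lowers $\Psi$ by at least $1$, because $y\langle p,x\rangle\le0$, $y\langle w,x\rangle\ge1$ and $\|x\|\le1$.

Just before coordinate $i$ is closed, $1<|p_i|\le2$. Closing it changes $\Psi$ by at most

$$\tfrac14-(p_i^2-2p_iw_i)\le-\tfrac34+4|w_i|.$$

At the end of a round every open coordinate has $|p_i|\le1$, so $\Psi\ge-2\sum_{i\text{ open}}|w_i|$. If there have been $M$ mistakes and $N$ closings, these estimates give

$$M+\tfrac34N\le4\sum_{i\text{ closed}}|w_i|+2\sum_{i\text{ open}}|w_i|\le4h.$$

This run therefore makes at most $4h$ mistakes and reads at most $6h$ integers. An integer nearest to $w_i$ has absolute value at most $2|w_i|$, so the list has $\ell_1$ norm at most $2h$.

By (6), there are at most $e^{Ch}$ lists in $\mathbb Z^{\lceil6h\rceil}$ with $\ell_1$ norm at most $2h$. Run one copy of the algorithm for each list, and combine the copies by Weighted Majority. One copy makes at most $4h$ mistakes, so the combination makes $O(h)$. □
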